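# Limits of Kernel Balancing for Learning Linear Treatment Rules for a Target Population

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized treatment rule (ITR) for a target population can be learned by computing one set of kernel balancing weights and maximizing the weighted value. We study how small the worst-case regret of this approach can be when rules are linear in $p\ge3$ continuous covariates, outcome regressions are smooth, and the density ratio and propensity score have Hölder smoothness $s\le p/2-1$. Our main bound covers all outcome-free weights that are linear in the target sample. These include kernel balancing without sign constraints, for any kernel and hyperparameters chosen without the outcomes or the target sample. With $n$ subjects per sample and one binary effect modifier that the rule may not use, the regret is at least of order $n^{-2(s+1)/(p+2s+2)}$, even in a randomized trial. It is at least of order $n^{-(s+1)/p}$ if the effective sample size is proportional to $n$. Linear weights attain both rates in a trial with known uniform covariates. Under confounding, the second bound persists for a correctly specified rule class when the treatment groups are balanced against each other with a bounded kernel, a fixed penalty and no sign constraints. Putting the rules into the balance criterion restores the rate $n^{-1/2}$.

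## 1 Introduction

A treatment rule is often learned in one population and applied in another. Weighting offers a convenient way to make this transfer. The analyst first reweights the source sample without looking at the outcomes, and then maximizes the weighted value over an interpretable class of rules (Zhao et al., 2012). With known importance weights and good overlap, linear rules can be learned with regret of order $n^{-1/2}$ (Kitagawa and Tetenov, 2018).

When the importance weights are unknown, kernel balancing is an attractive substitute. It estimates a mean outcome at the rate $n^{-1/2}$ when the outcome regression lies in the reproducing kernel Hilbert space (RKHS), with no smoothness required of the propensity score (Wong and Chan, 2018; Hirshberg et al., 2019; Kallus, 2020). Chen et al. (2024) brought this approach to ITR generalization by balancing the treated group, the control group and the target sample in maximum mean discrepancy (MMD). They proved that their weights converge to the importance weights or, at one end of the tuning range, to the overlap weights of Li et al. (2018). Related weights are used for ITR learning by Huling and Mak (2024) and Son et al. (2026), and for treatment effect estimation by Sohn and Chen (2026). To our knowledge, the best regret rate available to such weights has not been determined.

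The difficulty is that the function to be balanced is the product of a smooth regression and a discontinuous rule. Chen et al. (2024, Section 3.1) recognized that this product lies outside the RKHS, and bounded its imbalance by the MMD plus a remainder depending on the bandwidth. One might hope that a better kernel or a finer analysis would make the discontinuity harmless. We show that it has a substantial cost for every kernel.

To see why, suppose that the target differs from the source by a ripple of width $\delta$ along an unknown hyperplane. A linear rule whose boundary follows the ripple gains an amount of order $\delta$. There are about $\delta^{-p}$ nearly orthogonal ripples, so stable weights that are linear in the target sample can respond to few of them once $\delta$ is well below $n^{-1/p}$. Theorem 1 turns this observation into a trade-off between regret and effective sample size. It implies that such weights cannot have worst-case regret of order $n^{-1/2}$ unless the density ratio has at least $p/2-1$ derivatives. We also give lower bounds for nonnegative weights, for correctly specified rule classes, and for the Gaussian kernel with data-driven tuning.

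The closest earlier results concern approximation and regression. Linear methods are known to suffer a curse of dimensionality on ridge functions (Barron, 1993; Parhi and Nowak, 2023; Siegel and Xu, 2024), and our ripples and their Bessel inequality come from the ridgelet analysis of Candès (1999). These results do not directly bound regret, because a badly biased value estimate can still have the right maximizer. For a single mean, Yu and Szepesvári (2012) obtained slow upper bounds for kernel mean matching when the regression lies outside the RKHS, and Abadie and Imbens (2006) found a conditional bias of order $n^{-1/p}$ for matching. Cytrynbaum (2026) proved dimensional limits on experimental balance over large outcome classes. In our main bound the outcome regressions lie in a fixed six-dimensional space of smooth functions, which the RKHS is free to contain.

## 2 Preliminaries

Fix $p\ge3$, a real number $s\in[0,p/2-1]$, and an integer $k>p/2$, which may be arbitrarily large. The covariates are $X=(Z,B)\in\mathcal X=[-1,1]^p\times\{-1,1\}$, and $\nu$ is the uniform distribution on $\mathcal X$. The binary covariate $B$ is observed and may be used for weighting, but it may not enter the rule, as happens with a legally protected attribute. The rule class $\mathcal D$ consists of the indicators of open and closed halfspaces in $z$, together with the constant rules $0$ and $1$.

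We observe an i.i.d. source sample $(X_i,A_i,Y_i)$, $i\in\mathcal S$, of size $n_s$, with $X_i\sim\nu$ and propensity score $\pi(x)=\mathbb P(A=1\mid X=x)$. We also observe an independent i.i.d. target sample $X_j$, $j\in\mathcal T$, of size $n_t$, with density $q$ relative to $\nu$. Treatment group $a$ is denoted by $\mathcal S_a$ and has size $n_a$. We write $\|\cdot\|_{C^s}$ for the Hölder norm in $z$, maximized over the two values of $B$. For $s=0$ it is the supremum norm of a continuous function.

**Assumption 1.** (Identification) $Y=\mu_A(X)+\varepsilon$, where $\mathbb E(\varepsilon\mid X,A)=0$, $|\varepsilon|\le1$, and $\mu_a$ is the conditional mean of the potential outcome under treatment $a$ in both populations.

**Assumption 2.** (Overlap and smoothness) $\|q-1\|_{C^s}\le1/2$, $\|2\pi-1\|_{C^s}\le1/2$, and $\|\mu_a\|_{C^k}\le1$ for $a=0,1$.

Let $\mathcal P_s$ be the set of laws satisfying these assumptions, and put $\tau=\mu_1-\mu_0$. We use two submodels. In $\mathcal P_s^{\rm rct}$ the source is a randomized trial with $\pi\equiv1/2$. In $\mathcal P_s^{\rm con}$ we have $q\equiv1$ and $\tau$ constant, so there is no covariate shift and $\mathcal D$ contains the unrestricted optimal ITR.

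Weights are real numbers $w_i$, $i\in\mathcal S$, computed without the outcomes and normalized so that $\sum_{i\in\mathcal S_a}w_i=n_s$ for $a=0,1$. If a treatment group is empty we set $w_i\equiv2$. The effective sample size is ${\rm ESS}=4n_s^2/\sum_iw_i^2\le n_s$. The learned rule $\hat d$ is any measurable maximizer over $\mathcal D$ of
$$\widehat{\mathcal V}(d)=\frac1{n_s}\sum_{i\in\mathcal S}w_iY_i\,1\{d(Z_i)=A_i\}.$$
With target value $\mathcal V(d)=\int(\mu_0+\tau d)q\,{\rm d}\nu$, the worst-case regret over a model $\mathcal P$ is
$$R(w;\mathcal P)=\sup_{\mathcal P}\mathbb E\Big\{\sup_{d\in\mathcal D}\mathcal V(d)-\mathcal V(\hat d)\Big\}.$$

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ is a measurable map into a separable Hilbert space, and let ${\rm MMD}(P,Q)=\|\int\Phi\,{\rm d}(P-Q)\|$. Write $\mathbb P_a^w=n_s^{-1}\sum_{i\in\mathcal S_a}w_i\delta_{X_i}$, and let $\mathbb P_{\mathcal T}$ be the empirical target distribution. For $\alpha\in[0,1]$ and $\lambda>0$, the three-way weights of Chen et al. (2024) minimize
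$$\alpha\sum_{a=0}^1{\rm MMD}(\mathbb P_a^w,\mathbb P_{\mathcal T})^2+(1-\alpha){\rm MMD}(\mathbb P_1^w,\mathbb P_0^w)^2+\frac{\lambda}{n_s^2}\sum_{i\in\mathcal S}w_i^2\tag{1}$$
subject to the normalization. As in their program and its analysis, there is no sign constraint unless we say so.

For $\kappa\ge1$, we call $(K,\alpha,\lambda)$ *$\kappa$-bounded* if it is nonrandom and $\sup_xK(x,x)\le\kappa\lambda$. It may change with the sample sizes. For example, a Gaussian or Matérn kernel with $K(x,x)=1$, any bandwidth sequence and a fixed $\lambda$ is $\kappa$-bounded for a fixed $\kappa$. Positive constants $c,C$ depend only on $p,s,k$ and on any further parameters fixed in a statement.

## 3 Main results

### 3.1 General case: a lower bound under covariate shift

We call weights *target-linear* if
$$w_i=\frac1{n_t}\sum_{j\in\mathcal T}\ell_i(X_j),\tag{2}$$
where the measurable functions $\ell_i$ may depend in any way on the source covariates and treatments. Linear calibration has this form, as does matching each target subject to its nearest treated and control neighbors.

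**Theorem 1.** *For all $n_s,n_t\ge1$ and all target-linear weights,*
$$R(w;\mathcal P_s^{\rm rct})\ge c\,(n_sn_t)^{-(s+1)/(p+2s+2)}.\tag{3}$$
*If in addition $\mathbb P({\rm ESS}\ge m)\ge1-10^{-4}$ when $q\equiv1$ and $\pi\equiv1/2$, then*
$$R(w;\mathcal P_s^{\rm rct})\ge c\Big(\frac m{n_sn_t}\Big)^{(s+1)/p}.\tag{4}$$

All proofs are in the Supplementary Material. The theorem needs no boundedness, positivity or locality of the weights. The laws used to prove it have $\mu_0+\mu_1=0$, so subtracting the true main effect from the outcomes would not help.

**Corollary 1.1.** *Let $n_s=n_t=n$ and let $w$ minimize (1). For any $(K,\alpha,\lambda)$ chosen from the source covariates and treatments,*
$$R(w;\mathcal P_s^{\rm rct})\ge c\,n^{-2(s+1)/(p+2s+2)}.$$
*If $(K,\alpha,\lambda)$ is $\kappa$-bounded for a fixed $\kappa$, then $R(w;\mathcal P_s^{\rm rct})\ge c\,n^{-(s+1)/p}$.*

Both rates are slower than $n^{-1/2}$ exactly when $s<p/2-1$. For $p=10$ and $s=0$, they are $n^{-1/6}$ and $n^{-1/10}$. The slower rate also applies, for large $n$, to any target-linear weights that satisfy the conclusion of Theorem 1 of Chen et al. (2024), since that conclusion gives ${\rm ESS}/n\to1$ in probability when $q\equiv1$ and $\pi\equiv1/2$.

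Sign constraints make the weights nonlinear in the target sample. A similar bound still holds when that sample is large.

**Theorem 2.** *Fix $\kappa$, and let $w$ minimize (1) under the extra constraint $w\ge0$, with $(K,\alpha,\lambda)$ $\kappa$-bounded. If $n_t\ge n_s^2$ and $n_s\ge C$, then $R(w;\mathcal P_s^{\rm rct})\ge c\,n_s^{-(s+1)/(p-1)}$.*

### 3.2 Special case with correctly specified rule class: lower bounds under confounding

When $\mathcal D$ contains the optimal ITR, Kallus (2021) and Chen et al. (2024) suggest balancing only the two treatment groups, which corresponds to $\alpha=0$. A ripple in the propensity score then causes the same difficulty. The covariate $B$ plays no role in the laws constructed for this section.

**Theorem 3.** *Fix $\kappa$, and let $w$ minimize (1) with $\alpha=0$ and $(K,0,\lambda)$ $\kappa$-bounded. If $n_s\ge C$, then $R(w;\mathcal P_s^{\rm con})\ge c\,n_s^{-(s+1)/p}$.*

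Chen et al. (2024) implement their method with a Gaussian kernel, the median heuristic and a data-driven grid search. The next result allows all of these choices.

**Theorem 4.** *Fix $L\ge1$ and let $n_s=n_t=n$. There is a sequence of laws in $\mathcal P_s^{\rm con}$ under which the following holds with probability tending to one. Simultaneously for all kernels $K(x,x')=\exp(-|x-x'|^2/\vartheta^2)$ with $\vartheta\ge1/L$, all $\alpha\in[0,1]$ and all $\lambda\ge n^{-L}$, with or without the constraint $w\ge0$, every rule learned from the minimizer of (1) has regret at least*
$$c\Big(\frac{\log\log n}{\log n}\Big)^{s+1}.$$

Because the statement is simultaneous, it holds even if an oracle selects the hyperparameters from these ranges.

### 3.3 Back to the general case: attainable rates

The rates in Theorem 1 cannot be improved at either end of the trade-off when $n_s=n_t$.

**Theorem 5.** *Let $n_s=n\ge C$.*

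*(a) If $n_t=n$, there are target-linear weights with $R(w;\mathcal P_s^{\rm rct})\le Cn^{-2(s+1)/(p+2s+2)}$. There are also target-linear weights with $R(w;\mathcal P_s^{\rm rct})\le Cn^{-(s+1)/p}$ and $\mathbb P({\rm ESS}\ge cn)\ge1-10^{-4}$ throughout $\mathcal P_s^{\rm rct}$.*

*(b) If $n_t\ge n$, there is a piecewise constant kernel depending only on $n$ and $p$, with $K(x,x)\le4$, for which the minimizer of (1) with $\alpha=\lambda=1$ satisfies $R(w;\mathcal P_0)\le C(\log n/n)^{1/p}$. This holds with or without the constraint $w\ge0$.*

Part (a) uses the known source design and a projection kernel, in the manner of Robins et al. (2008). Its first rate has the form of their rate for second-order functionals, with the discontinuous rule counting as one derivative. Part (b) uses neither $\pi$ nor $q$. Together with Corollary 1.1, it shows that for $n_s=n_t=n$ and fixed $\kappa\ge4$, the best regret of $\kappa$-bounded balancing on $\mathcal P_0$ is $n^{-1/p}$, up to a factor $(\log n)^{1/p}$.

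The model itself permits a faster rate. Define
$${\rm MMD}_{\mathcal D}(P,Q)=\sup_{d\in\mathcal D}\Big\|\int d(z)\Phi(x)\,{\rm d}(P-Q)(x)\Big\|.$$
The following benchmark applies the standard argument for discrepancy minimization (Mansour et al., 2009; Kallus, 2020). A different way to involve the rules is to compute separate weights for each of them (Kallus, 2018).

**Proposition 1.** *Let $n_s=n_t=n$, fix $\alpha\in(0,1]$ and $\lambda>0$, and let $K$ be the kernel of the Sobolev space of order $k$ on the two copies of the cube. If ${\rm MMD}_{\mathcal D}$ replaces ${\rm MMD}$ in (1), then $R(w;\mathcal P_0)\le Cn^{-1/2}$.*

## 4 Discussion

Kernel balancing can estimate a smooth mean at the parametric rate without smoothness of the density ratio or propensity score. This property is lost when one set of weights must serve all linear rules. For target-linear weights in a trial with equal sample sizes, the loss is determined up to constants. When $s<p/2-1$, keeping the effective sample size proportional to $n$ has a further polynomial cost.

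Our bounds are worst-case statements, and the unfavorable laws change with the sample size. They concern exact maximizers of the weighted value, and do not cover surrogate losses or augmentation by outcome models. Tuning on the outcomes or the target sample is covered only by Theorem 4.

Two gaps remain. For nonnegative $\kappa$-bounded weights with $s=0$ and $n_t\ge n_s^2$, we locate the best exponent only between $1/p$ and $1/(p-1)$. We also have not shown that the rate (3) is attained by a minimizer of (1), or by target-linear weights when the source design is unknown.

# Supplementary Material

## S1 Technical proofs

We use the following notation throughout.

- $\nu(F)=\int F\,{\rm d}\nu$, and $|\cdot|$ is the Euclidean norm.
- $\zeta_i=2A_i-1$, $W_i=w_i/(2n_s)$ and $W(F)=\sum_iW_iF(X_i)$. Thus $W(1)=1$, $\sum_iW_i^2=1/{\rm ESS}$, and
$$\widehat{\mathcal V}(d)-\widehat{\mathcal V}(0)=2\sum_iW_i\zeta_iY_i\,d(Z_i).\tag{S1}$$
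- $\chi(z)\in[0,1]$ is a $C^\infty$ function equal to 1 for $|z|\le1/16$ and to 0 for $|z|\ge1/8$. A rule that treats a point of its support treats at least half of the ball of radius $1/2$ about that point. Hence there is $c_2>0$ such that
$$\nu(d)<c_2\quad\text{implies}\quad\chi d\equiv0.\tag{S2}$$
- $\phi(z_1)\in[0,1]$ is a $C^\infty$ function equal to 0 for $z_1\le1/4$ and to 1 for $z_1\ge1/2$.
- $\Psi$ is the $(p-1)$th derivative of a nonzero $C^\infty$ function supported in $[-1,1]$, and $\psi=\Psi'$. For $H=(\theta,b)$, the ripple of width $\delta$ is $\psi_H(z)=\psi\{(\theta^{\mathsf T}z-b)/\delta\}$. Here $|b|\le1/32$, and $\theta$ is a unit vector within $1/(8\sqrt p)$ of $\theta_0=(1,0,\dots,0)$. We write $\mathbb E_H$ for the uniform average over these $H$. We scale $\psi$ so that $\|\delta^s\psi_H\|_{C^s}\le1/4$ for all $H$ and all $\delta\le1$.

The outcome regressions in the lower bounds have $C^k$ norm at most a constant $M\ge1$. Dividing the outcomes by $M$ gives an admissible law, preserves the set of maximizers, and divides regrets by $M$. We work with the undivided outcomes.

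### S1.1 Proof of Theorem 1 and Corollary 1.1

The proof has four steps. Steps 1 and 2 find what small regret requires of arbitrary weights, first without and then with a ripple. Step 3 uses linearity to remove the sampling noise of the target. Step 4 compares two ripples of opposite sign. Two deterministic lemmas are stated and proved after the main argument.

Take $\pi\equiv1/2$ and $q=1+Bg(Z)$, so that $Z$ is uniform in the target population for every $g$. Unless stated otherwise, take $Y=(A-1/2)\tau(X)$. For $\tau=F_0(Z)+BF_1(Z)$,
$$\widehat{\mathcal V}(d)-\widehat{\mathcal V}(0)=W(\tau d),\qquad\mathcal V(d)-\mathcal V(0)=\nu\{(F_0+gF_1)d\}.$$
The weights do not use the outcomes, so for a given $g$ we may apply several outcome models to the same $W$.

Let $r$ be any number greater than $10^6MR(w;\mathcal P_s^{\rm rct})$. It suffices to prove the lower bounds for $r$. Under each law below, the regret exceeds $r$ with probability at most $10^{-6}$. Since $m\le n_s$, we may assume that $r$ is smaller than any given constant. In particular, we assume $t:=2r/c_2\le1$ and $r\le r_0$, with $r_0$ from Lemma 1. That lemma shows that for every admissible $g$, with probability at least $1-5\times10^{-6}$,
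$$\sup_d|W(d)|\le8,\qquad W(\phi)\ge c_0.\tag{S3}$$
Define $v\in\mathbb R^{n_s}$ by $v_i=W_iB_i\chi(Z_i)$. Write $\langle v,d\rangle=\sum_iv_id(Z_i)$ and $|v|_{\mathcal D}=\sup_d|\langle v,d\rangle|$.

**Step 1.** Let $g=0$ and $\tau=\pm B\chi-t$. The regret of $d$ is $t\nu(d)$, so by (S2) a rule with regret at most $r$ vanishes on the support of $\chi$. If $\hat d$ is such a rule and (S3) holds, then for all $d$,
$$\pm\langle v,d\rangle-tW(d)\le-tW(\hat d)\le8t.$$
Using both signs gives
$$\mathbb P_{g=0}(|v|_{\mathcal D}>16t)\le7\times10^{-6}.\tag{S4}$$

Next take $Y=(A-1/2)\{\chi(Z)\xi-t\}$, where $\xi$ is an independent random sign. Comparing $\hat d$ with the rule $1$ in the same way gives $\sum_iW_i\chi(Z_i)\xi_i\le9t$, except with probability $6\times10^{-6}$. Given the covariates, treatments and weights, this sum is symmetric, with variance $|v|^2$ and fourth moment at most $3|v|^4$. By the Paley–Zygmund inequality it is at least $|v|/2$ with probability at least $3/32$. Therefore $\mathbb P_{g=0}(|v|>18t)\le64\times10^{-6}$.

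Set $\sigma=18t$ when proving (3), and $\sigma=m^{-1/2}$ when proving (4). In both cases $\mathbb P_{g=0}(|v|>\sigma)\le10^{-4}$. The norm
$$\|v\|_*=\max\{|v|/\sigma,\ |v|_{\mathcal D}/(16t)\}$$
depends only on the source covariates, and $\mathbb P_{g=0}(\|v\|_*>1)\le1.1\times10^{-4}$.

**Step 2.** Let $g=\pm\delta^s\psi_H$, with $\delta$ below a small constant. Suppose $r\le c_1\delta^{s+1}$, with $c_1$ from Lemma 2, and take
$$\tau=B\chi-\phi(-z_1)-c_1\delta^{s+1}\phi(z_1).$$
The rule in Lemma 2(b) vanishes for $z_1\le-1/4$, so it gains at least $2c_1\delta^{s+1}$ over the rule $0$. If $\hat d$ has regret at most $r$, it gains at least $c_1\delta^{s+1}$, and hence $\nu(g\chi\hat d)\ge c_1\delta^{s+1}$.

By Lemma 2(c), outside a slab $E_H$ the rule $\hat d$ then equals $1(\theta^{\mathsf T}z>b)$ or its complement. The complement is impossible, since the gain would be at most $C\delta-\nu(\phi)<0$. Thus $\hat d=1$ for $z_1\ge1/4$ and $\hat d=0$ for $z_1\le-1/4$, which gives
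$$0\le W(\tau\hat d)=\langle v,\hat d\rangle-c_1\delta^{s+1}W(\phi).$$
By (S3), with probability at least $1-6\times10^{-6}$,
$$\langle v,\hat d\rangle\ge c_0c_1\delta^{s+1},\qquad\hat d=1(\theta^{\mathsf T}z>b)\ \text{ outside }E_H.\tag{S5}$$

**Step 3.** We use the inequalities of Lévy and Hoffmann-Jørgensen (Ledoux and Talagrand, 1991, Propositions 2.3 and 6.8) in the following form. Let $T$ be a sum of independent symmetric random vectors $U_j$ in a normed space. Then $\mathbb P(\max_j\|U_j\|>1)\le2\mathbb P(\|T\|>1)$. If all $\|U_j\|\le1$ and $\mathbb P(\|T\|>1)\le1/72$, then $\mathbb E\|T\|^2\le36$.

Call the source design $(X_i,A_i)_{i\in\mathcal S}$ *good* if, conditionally on it, $\mathbb P_{g=0}(\|v\|_*>1)\le0.002$. By Markov's inequality it is good with probability at least $0.945$. Condition on a good design. By (2), there are functions $u_0,u$ with values in $\mathbb R^{n_s}$ such that
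$$v=\sum_{j\in\mathcal T}u_0(Z_j)+\sum_{j\in\mathcal T}B_ju(Z_j).$$
Under $g=0$, reversing all the target signs $B_j$ preserves the law. By the triangle inequality, both sums have norm at most 1 with probability at least $0.996$.

Put $\tilde u=u\,1(\|u\|_*\le1)$. By Lévy's inequality, $\tilde u(Z_j)=u(Z_j)$ for all $j$ with probability at least $0.992$. Since $0.004+0.008<1/72$, the Hoffmann-Jørgensen inequality gives
$$\mathbb E_{g=0}\Big\|\sum_jB_j\tilde u(Z_j)\Big\|_*^2\le36,\qquad\text{and hence}\qquad n_t\,\nu(|\tilde u|^2)\le36\sigma^2.\tag{S6}$$

Now let $g$ be arbitrary. The law of the $Z_j$ is unchanged, so the bounds on the first sum and on the truncation still hold. The mean of $\sum_jB_j\tilde u(Z_j)$ is
$$\bar v(g)=n_t\,\nu(g\tilde u).$$
Multiplying the summands by independent random signs restores their law under $g=0$. By symmetrization and (S6), the sum therefore has expected $\|\cdot\|_*$-distance at most 12 from its mean. Consequently
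$$\mathbb P_g\{\|v-\bar v(g)\|_*>1201\}\le0.004+0.008+0.01=0.022.\tag{S7}$$

**Step 4.** By Lemma 2(a) and (S6), there is a nonrandom $H$ such that $g=\delta^s\psi_H$ satisfies
$$\mathbb E\{|\bar v(g)|^2\,1(\text{good design})\}\le Cn_t\sigma^2\delta^{2s+p+1}.$$
The number $N_H$ of source subjects in $E_H$ has mean at most $Cn_s\delta$.

Suppose $r\le c_1\delta^{s+1}$. With one source design, draw a target sample under $g$ and another under $-g$, and denote the results by $(v_+,\hat d_+)$ and $(v_-,\hat d_-)$. With positive probability the design is good, (S5) holds for both samples, the event in (S7) occurs for neither, and $|\bar v(g)|^2$ and $N_H$ are at most ten times the bounds just given.

On this event, $\hat d_+$ and $\hat d_-$ agree outside $E_H$. Since $\bar v(-g)=-\bar v(g)$,
$$\begin{aligned}2c_0c_1\delta^{s+1}&\le\langle v_+,\hat d_+\rangle+\langle v_-,\hat d_-\rangle\le\langle\bar v(g),\hat d_+-\hat d_-\rangle+Ct\\&\le N_H^{1/2}|\bar v(g)|+Cr\le C\delta^{s+1}(n_sn_t\sigma^2\delta^p)^{1/2}+Cr.\end{aligned}$$
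We conclude that $r\ge c\delta^{s+1}$ whenever $\delta$ and $n_sn_t\sigma^2\delta^p$ are both below a small constant.

For (4), take $\delta=c_3\{m/(n_sn_t)\}^{1/p}$ with $c_3$ small. For (3), take $\delta=c_3(n_sn_t)^{-1/(p+2s+2)}$. Then either $r\ge\delta^{s+1}$ already, or $\sigma\le C\delta^{s+1}$ and $n_sn_t\sigma^2\delta^p\le Cc_3^{p+2s+2}$ is small. This proves Theorem 1. ∎

**Lemma 1.** *There are $C^\infty$ functions $\tau_1,\dots,\tau_5$ of $z_1$ and constants $r_0,c_0>0$ with the following property. Let $W$ be a finitely supported signed measure with $W(1)=1$. Suppose that for each $j$, some maximizer $d_j$ of $W(\tau_jd)$ over $\mathcal D$ satisfies $\nu(\tau_jd_j)\ge\sup_d\nu(\tau_jd)-r_0$. Then (S3) holds.*

*Proof.* Let $d^*$ be a threshold rule in $z_1$ with threshold $z^*\in(-1,1)$. Let $a(z_1)$ be continuous, nonzero on a punctured neighborhood of $z^*$, and such that $a\cdot(2d^*-1)\ge0$. Then there is $r(a)>0$ for which
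$$\nu(ad^*)-\nu(ad)\le r(a)\quad\text{implies}\quad d=d^*\text{ on }\{|z_1-z^*|\ge1/4\}.\tag{S8}$$
Indeed, the difference equals $\nu\{|a|\,1(d\ne d^*)\}$. Suppose it tends to zero along a sequence of rules, and normalize their coefficient vectors, including the intercept, to unit length. By dominated convergence, every limit vector defines a rule equal to $d^*$ almost everywhere near $\{z_1=z^*\}$, so it is the coefficient vector of $d^*$. The conclusion of (S8) therefore holds eventually along the sequence.

Let $f_1,f_2=\phi\cdot(1\pm z_1)/2$ and $f_3,f_4=(1-\phi)(1\pm z_1)/2$. These functions are nonnegative and sum to 1. Put $a_1=a_2=z_1$ and $a_3=a_4=3/4-z_1$. Each is a linear combination of the $f_j$ whose absolute coefficients sum to 4. Put also $a_5=\phi\cdot(3/4-z_1)=(7f_2-f_1)/4$. With $\eta=\min\{1/4,r(a_5)/2\}$ and $\eta'=\eta/120$, define
$$\tau_j=f_j+\eta'a_j\quad(j\le4),\qquad\tau_5=a_5-\eta(1-\phi),\qquad r_0=\min\{\eta,r(\tau_1),\dots,r(\tau_4)\}.$$

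Let $D=\max_{j\le4}\sup_d|W(f_jd)|$, which is finite. For $j\le4$, (S8) gives $d_j=1$ on the support of $f_j$. Comparing $d_j$ with $1-d$ and with $d$ yields
$$-8\eta'D\le W(f_jd)\le W(f_j)+8\eta'D\qquad\text{for all }d.$$
Taking $d=1$ and using $\sum_jW(f_j)=1$ gives $W(f_j)\le1+24\eta'D$. Thus $D\le1+32\eta'D$, so $D\le2$ and $|W(d)|\le8$.

The rule $d_5$ is within $r_0+\eta\le r(a_5)$ of maximizing $\nu(a_5d)$. By (S8) it equals 1 on the support of $1-\phi$. The preceding inequalities and $\phi=f_1+f_2$ now give
$$0\le W(\tau_5d_5)\le\tfrac74W(\phi)+60\eta'-\eta\{1-W(\phi)\}.$$
Hence $W(\phi)\ge\eta/4=:c_0$. ∎

**Lemma 2.** *There are $c_1,C_1>0$ such that the following hold for all sufficiently small $\delta$.*

*(a) For any square integrable $F$ with values in a separable Hilbert space, $\mathbb E_H\|\nu(F\psi_H)\|^2\le C\delta^{p+1}\nu(\|F\|^2)$.*

*(b) For every $H$ and either sign, some $b'\in[b-\delta,b+\delta]$ satisfies $\pm\nu\{\chi\psi_H1(\theta^{\mathsf T}z>b')\}\ge3c_1\delta$.*

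*(c) If $d\in\mathcal D$ and $|\nu(\chi\psi_Hd)|\ge c_1\delta$, then $d$ equals $1(\theta^{\mathsf T}z>b)$ or its complement outside $E_H=\{|\theta^{\mathsf T}z-b|\le C_1\delta\}$. Within the cube, $E_H\subset\{|z_1|<1/4\}$.*

*Proof.* (a) By expanding in a basis and averaging over $B$, we may take $F$ to be a scalar function of $z$, extended by zero outside the cube. For fixed $\theta$, the Fourier transform of $b\mapsto\int F\psi_H\,{\rm d}z$ has modulus $\delta|\hat\psi(\delta\omega)||\hat F(\omega\theta)|$. Since $\psi$ is the $p$th derivative of a smooth compactly supported function, $|\hat\psi(\omega)|^2\le C|\omega|^{p-1}$. Plancherel's identity and polar coordinates give
$$\mathbb E_H|\nu(F\psi_H)|^2\le C\delta^{p+1}\iint|\hat F(\omega\theta)|^2|\omega|^{p-1}\,{\rm d}\omega\,{\rm d}\theta\le C\delta^{p+1}\nu(F^2).$$

(b) Write $z=y+\rho\theta$ with $y\perp\theta$. Integration by parts gives, uniformly in $y$ and $\rho_0\in[-\infty,\infty]$,
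$$\int_{\rho_0}^\infty\chi\psi_H\,{\rm d}\rho=-\delta\,\Psi\{(\rho_0-b)/\delta\}\,\chi(y+\rho_0\theta)+O(\delta^2).\tag{S9}$$
The integral vanishes for $|y|\ge1/8$. The function $\Psi$ is nonzero and has integral zero, so it takes both signs. Also $\int\chi(y+b'\theta)\,{\rm d}y\ge c$ for $|b'|\le3/64$. Integrating (S9) over $y$ proves the claim.

(c) If $d$ is constant along lines parallel to $\theta$, then (S9) gives $\nu(\chi\psi_Hd)=O(\delta^2)$, contrary to the hypothesis. The boundary of $d$ is therefore the graph of an affine function $\rho_0(y)$. By (S9), the set $\{|y|\le1/8:|\rho_0(y)-b|\le\delta\}$ has volume at least $c$. Its volume is also at most $C\delta/|\nabla\rho_0|$. The set is thus nonempty and $|\nabla\rho_0|\le C\delta$, so $|\rho_0(y)-b|\le C_1\delta$ for all $|y|\le\sqrt p$. The last assertion follows from $|\theta^{\mathsf T}z-z_1|\le1/8$ on the cube. ∎

**Proof of Corollary 1.1.** The quadratic part of (1) is positive definite and depends only on the source design. The linear part is an average over the target sample, and the constraints are affine. The minimizer therefore has the form (2), and (3) applies.

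For the second claim, take $q\equiv1$ and $\pi\equiv1/2$, and compare with the uniform weights $w_i^u=n/n_{A_i}$. Given treatments with both groups nonempty, the objective at $w^u$ has expectation at most $C\kappa\lambda(n_0^{-1}+n_1^{-1})$. Since $\mathbb E\{1(n_a>0)/n_a\}\le4/n$, the minimizer satisfies $\mathbb E(1/{\rm ESS})\le C\kappa/n$. By Markov's inequality, (4) applies with $m=cn$. ∎

### S1.2 Proof of Theorem 2

Let $w,w'$ be the constrained minimizers for two target samples whose feature means differ by $e$. Put $D_a=\int\Phi\,{\rm d}(\mathbb P_a^w-\mathbb P_a^{w'})$. Adding the two first-order optimality inequalities gives
$$\frac{\lambda}{n_s^2}|w-w'|^2\le\alpha\sum_a\big(\|D_a\|\,\|e\|-\|D_a\|^2\big)\le\tfrac12\|e\|^2.$$
By the Cauchy–Schwarz inequality, the corresponding vectors of Section S1.1 satisfy $|v-v'|_{\mathcal D}^2\le n_s\|e\|^2/\lambda$.

By Lemma 2(a), choose $H$ so that $g=\delta^s\psi_H$ satisfies $\|\nu(Bg\Phi)\|^2\le C\kappa\lambda\delta^{2s+p+1}$. Couple target samples under $0$ and $g$ so that they share the $Z_j$, and each $B_j$ differs with probability $|g(Z_j)|/2$. Then $e$ has mean $\pm\nu(Bg\Phi)$ and total variance at most $C\kappa\lambda\delta^{s+1}/n_t$. Hence
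$$\frac{\mathbb E|v-v'|_{\mathcal D}^2}{\delta^{2s+2}}\le C\kappa\Big(n_s\delta^{p-1}+\frac{n_s}{n_t\delta^{s+1}}\Big).$$

Take $\delta=c_3n_s^{-1/(p-1)}$. The second term tends to zero because $n_t\ge n_s^2$ and $s+1<p-1$. For small $c_3$ and large $n_s$, we obtain $|v-v'|_{\mathcal D}\le c_0c_1\delta^{s+1}/2$ with probability at least $1/2$.

Steps 1 and 2 of Section S1.1 did not use linearity. Thus either $r>c_1\delta^{s+1}$, or (S4) and (S5) give $c_0c_1\delta^{s+1}/2\le16t$. In both cases $r\ge c\delta^{s+1}$. ∎

### S1.3 Proofs of Theorems 3 and 4

Write $n=n_s$ and $y_i=\zeta_iW_i$. For $0<t\le1$, take $q\equiv1$, no outcome noise, $\mu_1=\pm\chi-t/2$ and $\mu_0=\pm\chi+t/2$. The regret of $d$ is $t\nu(d)$, and (S1) equals $\pm2\sum_iy_i\chi(Z_i)d(Z_i)-tW(d)$. For a rule with $\chi d\equiv0$, this is at most $t\sum_i|W_i|$. By (S2),
$$\sup_d\ \pm\sum_iy_i\chi(Z_i)d(Z_i)>t\sum_i|W_i|\quad\text{implies that every maximizer has regret at least }c_2t.\tag{S10}$$

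**Proof of Theorem 3.** Let $\delta=n^{-1/p}$ and $\Phi'=(\Phi/\sqrt\lambda,\sqrt\kappa)$, so that $\|\Phi'\|^2\le2\kappa$. By Lemma 2(a), choose $H$ such that $f=\chi\psi_H$ satisfies $\|\nu(f\Phi')\|^2\le C\delta^{p+1}$. Take $\pi=(1+c_3\delta^sf)/2$, with $c_3$ small enough for Assumption 2. We also write $f$ for the vector of its source values.

Let $\mathbf K$ be the source Gram matrix and put $\Omega={\rm Id}+\mathbf K/\lambda$. Problem (1) amounts to minimizing $y^{\mathsf T}\Omega y$ subject to $\mathbf 1^{\mathsf T}y=0$ and $\zeta^{\mathsf T}y=1$. Its solution is
$$y=\frac{G\zeta}{\zeta^{\mathsf T}G\zeta},\qquad G=\Omega^{-1}-\frac{\Omega^{-1}\mathbf 1\mathbf 1^{\mathsf T}\Omega^{-1}}{\mathbf 1^{\mathsf T}\Omega^{-1}\mathbf 1}.$$
The matrix $G$ depends only on the covariates and satisfies $0\preceq G\preceq{\rm Id}$. Moreover, $|y|^2\le y^{\mathsf T}\Omega y=1/(\zeta^{\mathsf T}G\zeta)$.

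For $x\in\mathbb R^n$, put $\Gamma(x)=\|\sum_ix_i\Phi'(X_i)\|^2$. The form $x^{\mathsf T}Gx$ is the maximum of $(x^{\mathsf T}x')^2/(x'^{\mathsf T}\Omega x')$ over nonzero $x'\perp\mathbf 1$. Choosing $x'$ to be $x$ minus its mean gives
$$x^{\mathsf T}Gx\ge\frac{\{|x|^2-\Gamma(x)/n\}_+^2}{|x|^2+2\Gamma(x)}.$$
Independence gives $\mathbb E\Gamma(f)\le C(n\delta+n^2\delta^{p+1})\le Cn\delta$ and $\mathbb E\Gamma(\zeta)\le Cn$. Also $|\zeta|^2=n$, $\nu(f^2)\asymp\delta$, and $|f|^2/\{n\nu(f^2)\}\to1$ in probability by Chebyshev's inequality. Given the covariates, $f^{\mathsf T}G\zeta$ has mean $c_3\delta^sf^{\mathsf T}Gf$ and variance at most $|f|^2$.

It follows that for large $n$, with probability at least $1/2$,
$$cn\le\zeta^{\mathsf T}G\zeta\le n,\qquad f^{\mathsf T}G\zeta\ge cn\delta^{s+1}-C(n\delta)^{1/2}.$$
The last term is negligible because $2s+1<p$. On this event, $\sum_i|W_i|\le\sqrt n\,|y|\le C$ and $f^{\mathsf T}y\ge c\delta^{s+1}$.

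Finally, $f(z)=\chi(z)\int_{-1}^1\psi'(\rho)1(\theta^{\mathsf T}z>b+\delta\rho)\,{\rm d}\rho$, so $\sup_d|\sum_iy_i\chi(Z_i)d(Z_i)|\ge c\delta^{s+1}$. Let $t$ be a small multiple of $\delta^{s+1}$. For one of the two signs, (S10) then applies with probability at least $1/4$. ∎

**Proof of Theorem 4.** Choose an integer $N\asymp\log n/\log\log n$ such that the Taylor polynomial of degree $N$ approximates $e^{-x}$ within $n^{-L-2}$ on $[0,4(p+1)L^2]$. Let $\mathcal Q$ be the space of functions on $\mathcal X$ that are polynomials of degree at most $2N$ in each coordinate of $z$. If two probability measures agree on $\mathcal Q$, then their squared MMD is at most $4n^{-L-2}$ for every allowed kernel.

Put $\delta=1/\{32(4N+2)\}$, and place $4N+2$ ripples $\psi_{(\theta_0,b_j)}$ with nonoverlapping supports in $\{|z_1|\le1/32\}$. By counting dimensions, some linear combination $f$ of them, with largest absolute coefficient 1, is orthogonal to all polynomials in $z_1$ of degree at most $4N$. Take $\pi=(1+\delta^sf)/2$, which satisfies Assumption 2. The treated and control covariate densities are $1\pm\delta^sf$.

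Apply Lemma 2(b) to a ripple $j$ whose coefficient is $\pm1$. The rules $1(z_1>b')$ and $1(z_1>b_j+\delta)$ differ only on the support of that ripple. One of them, say $d_0$, therefore satisfies $|\nu(f\chi d_0)|\ge c_1\delta$.

Let $\mathbf e(x)$ be the orthonormal Legendre basis of $\mathcal Q$, so that $|\mathbf e(x)|^2\le2(2N+1)^{2p}$. In the treated, control and target populations, $\mathbf e(X)$ has the same mean and has identity second moment matrix. Denote its sample means by $\bar{\mathbf e}_a$ and $\bar{\mathbf e}_{\mathcal T}$, and its source second moment matrices by $\hat\Sigma_a$. By Chebyshev's inequality, all their errors are $O_p(N^Cn^{-1/2})$. For $i\in\mathcal S_a$, define
$$w_i'=\frac n{n_a}\big\{1+\mathbf e(X_i)^{\mathsf T}\hat\Sigma_a^{-1}(\bar{\mathbf e}_{\mathcal T}-\bar{\mathbf e}_a)\big\}.$$
With probability tending to one, these weights are within $n^{-1/3}$ of $w_i^u=n/n_a$, and hence are nonnegative. They make both treatment groups agree with $\mathbb P_{\mathcal T}$ on $\mathcal Q$, which includes the normalization.

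On this event, comparing any of the minimizers $w$ with $w'$ gives $|w|^2\le|w'|^2+8$. All normalized weights satisfy $|w-w^u|^2=|w|^2-|w^u|^2$, so $|w-w^u|^2\le n^{1/3}+8$. Uniformly over the allowed hyperparameters, we thus have $\sum_i|W_i|\le2$ for large $n$, and
$$\sum_iy_i\chi(Z_i)d_0(Z_i)=\delta^s\nu(f\chi d_0)+O_p(n^{-1/3}).$$
Apply (S10) with the sign of $\nu(f\chi d_0)$ and $t=c_1\delta^{s+1}/4$. ∎

### S1.4 Proofs of Theorem 5 and Proposition 1

For independent pairs $(U_i,Z_i)$, with $U_i$ in a separable Hilbert space,
$$\mathbb E\sup_{d\in\mathcal D}\Big\|\sum_i\big[U_id(Z_i)-\mathbb E\{U_id(Z_i)\}\big]\Big\|^2\le C\sum_i\mathbb E\|U_i\|^2.\tag{S11}$$
To see this, symmetrize with random signs $\xi_i$ and condition on the pairs. The process $d\mapsto\|\sum_i\xi_iU_id(Z_i)\|$ vanishes at $d=0$ and has sub-Gaussian increments for the $L^2$ metric of the measure $\sum_i\|U_i\|^2\delta_{Z_i}$ (Ledoux and Talagrand, 1991, Theorem 4.7). The covering numbers of halfspaces are polynomial, uniformly over probability measures, so the entropy integral gives (S11) (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.5).

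The regret is at most twice the uniform error in estimating $\mathcal V(d)-\mathcal V(0)$. It is also bounded, so we may ignore events of probability $O(1/n)$, including an empty treatment group. A *cell* is a subcube of a regular partition together with a value of $B$. For $F=\mu_ad$ or $F=\tau d$, the oscillations over the cells $I$ of side $h$ satisfy
$$\sum_I{\rm osc}_IF\le Ch^{1-p},\tag{S12}$$
because a hyperplane meets $O(h^{1-p})$ cells and the oscillation is $O(h)$ on the others.

**Proof of Theorem 5(a).** Let $\Pi$ be the $L^2(\nu)$ projection onto functions that are polynomials of degree at most $s$ on each cell of side $h$. Its kernel $\Pi(x,x')$ is bounded by $Ch^{-p}$ and vanishes across cells. Put
$$\hat q(x)=\frac1n\sum_{j\in\mathcal T}\Pi(x,X_j),\qquad w_i=2\hat q(X_i)+\gamma_{A_i},$$
where $\gamma_0,\gamma_1$ enforce the normalization. These weights are target-linear. We have $\nu(\hat q)=1$ and $\mathbb E\nu(\hat q^2)\le C\Lambda$, where $\Lambda=1+1/(nh^p)$.

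The quantity $n_a\gamma_a/n=1-2n^{-1}\sum_{i\in\mathcal S_a}\hat q(X_i)$ has second moment at most $C\Lambda/n$. Applying (S11) conditionally on the target sample therefore gives
$$\mathbb E\sup_d\big|\widehat{\mathcal V}(d)-\widehat{\mathcal V}(0)-\nu(\hat q\tau d)\big|\le C(\Lambda/n)^{1/2}.$$
For $F=\tau d$, we have $\nu(\hat qF)=\mathbb P_{\mathcal T}(\Pi F)$. We can write $\Pi F(x)=\int_{[-1,1]^p}G_y(x)\,d(z+hy)\,{\rm d}y$, where $|G_y|\le C$ and $G_y$ does not depend on $d$. Applying (S11) for each $y$ gives $\mathbb E\sup_d|\mathbb P_{\mathcal T}(\Pi F)-\nu(q\Pi F)|\le Cn^{-1/2}$.

By (S12) and $\|q-\Pi q\|_\infty\le Ch^s$, the remaining bias is
$$|\nu\{(q-\Pi q)(F-\Pi F)\}|\le Ch^{s+1}.$$
Thus $R\le C\{h^{s+1}+n^{-1/2}+(n^2h^p)^{-1/2}\}$. Take $h\asymp n^{-2/(p+2s+2)}$ for the first claim and $h\asymp n^{-1/p}$ for the second. In the latter case, $|w|^2\le4\sum_i\hat q(X_i)^2+n^2/n_0+n^2/n_1$ gives $\mathbb E|w|^2\le Cn$, and Markov's inequality bounds the effective sample size. ∎

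**Proof of Theorem 5(b).** Use nested dyadic cells of sides $2^jh$, $j=0,\dots,J$, with $2^Jh=2$. Join the two largest cells to a root, obtaining a tree. Give each cell $I$ at level $j$ the coefficient $a_I=2^{-j/2}$, and set
$$K(x,x')=\sum_Ia_I\,1(x,x'\in I)\le4.$$
Choose $h\asymp(\log n/n)^{1/p}$ with a large constant. By Chernoff's inequality, with probability $1-O(1/n)$, every leaf $I$ contains at least $cnh^p$ subjects from each treatment group and at most $Cnh^p$ source subjects, and satisfies $\mathbb P_{\mathcal T}(I)\le Ch^p$. We work on this event.

With $\alpha=1$, the two groups are optimized separately. For group $a$, let $\Delta=\mathbb P_a^w-\mathbb P_{\mathcal T}$. The Lagrange condition is $w_i/n+\sum_{I\ni X_i}a_I\Delta(I)=\gamma$. Define $U(\text{root})=\gamma$ and $U(I)=U(I^+)-a_I\Delta(I)$, where $I^+$ is the parent of $I$. Then $w_i/n$ is the value of $U$ at the leaf containing $X_i$.

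Since $\Delta$ is additive and has total mass zero, the value of $U$ at each nonleaf node is a weighted average of its values at the neighbors. Its maximum and minimum are therefore attained at leaves. At a maximizing leaf $\Delta(I)\le0$, and at a minimizing leaf $\Delta(I)\ge0$. The cell counts then give $0\le U\le C/n$ everywhere. Thus $0\le w_i\le C$, so the sign constraint makes no difference, and $|\Delta(I)|\le C2^{j/2}/n$ at level $j$.

Let $F=\mu_ad$, and choose a value $F_I$ of $F$ in each cell, with $F_{\rm root}=0$. Telescoping along the tree and using (S12) gives
$$\Big|\int F\,{\rm d}\Delta\Big|\le Ch^p\sum_{\text{leaves}}{\rm osc}_IF+\sum_I|\Delta(I)||F_I-F_{I^+}|\le Ch+\frac Cn\sum_j2^{j/2}(2^jh)^{1-p}\le Ch,$$
uniformly in $d$. By (S11), outcome noise and target sampling add $O(n^{-1/2})$. ∎

**Proof of Proposition 1.** Since $k>p/2$, the kernel is bounded, and the $\mu_a$ have bounded RKHS norms. The importance weights $q/\pi$ and $q/(1-\pi)$ lie in $[2/3,6]$. By (S11), each importance-weighted treatment group is within squared ${\rm MMD}_{\mathcal D}$ distance $C/n$ of $\mathbb P_{\mathcal T}$ in expectation.

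The total mass $T_a$ of such a group satisfies $\mathbb E(T_a-1)^2\le C/n$, and normalizing changes the measure by $|T_a-1|$ in total variation. After normalization, the penalty is at most $C(n_0^{-1}+n_1^{-1})$. The objective at these feasible weights, and hence at the minimizer, therefore has expectation at most $C/n$. This gives
$$\mathbb E\,{\rm MMD}_{\mathcal D}(\mathbb P_a^w,\mathbb P_{\mathcal T})^2\le C/n,\qquad\mathbb E|w|^2\le Cn.$$
The first bound controls the imbalance on $\mu_ad$, uniformly in $d$. The second bound and (S11) control the outcome noise, and (S11) also controls the target sampling error. Each contributes $O(n^{-1/2})$. ∎
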